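\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amsmath,amssymb}

\newcommand\f{\mathsf{F}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\bs{\boldsymbol}
\newcommand\A{\bs{A}}
\newcommand\B{\bs{B}}
\newcommand\CC{\bs{C}}
\newcommand\D{\bs{D}}
\newcommand\GG{\bs{G}}
\newcommand\HH{\bs{H}}
\newcommand\I{\bs{I}}
\newcommand\M{\bs{M}}
\newcommand\PP{\bs{P}}
\newcommand\RR{\bs{R}}
\newcommand\Y{\bs{Y}}
\newcommand\Z{\bs{Z}}
\newcommand\Ps{\bs{\Psi}}
\newcommand\De{\bs{\Delta}}
\renewcommand\b{\bs{b}}
\newcommand\e{\bs{e}}
\newcommand\ff{\bs{f}}
\newcommand\uu{\bs{u}}
\newcommand\vv{\bs{v}}
\newcommand\x{\bs{x}}
\newcommand\z{\bs{z}}
\newcommand\tr{\operatorname{tr}}

\title{A Tight Bound on What\\ Preconditioner Stability Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
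The stability $\|\I-\M^{-1}\A\|_\f$ of a preconditioner $\M$ for $\A\x=\b$ is cheap to estimate. DiPaolo and Gu used it to select preconditioners and asked for its limits as a forecast of solver cost. We determine, up to absolute constants, the worst-case cost that it guarantees in exact arithmetic. Let $S\ge2$, $\kappa\ge64$ and $\epsilon\le1/2$. For real positive definite $d\times d$ matrices $\A,\M$ with stability at most $S$ and $\kappa(\M^{-1}\A)\le\kappa$, the number of products with $\A$ and $\M^{-1}$ needed to reach relative error $\epsilon$ in the energy norm is of order
\[
\min\Bigl\{d,\ \frac{X}{\log(2+X/S^2)}\Bigr\},\qquad
X=\log\frac1\epsilon+S^2\log\Bigl(1+\frac{\sqrt\kappa\,\log(1/\epsilon)}{S^2}\Bigr).
\]
Conjugate gradients attains this order, and no adaptive randomized algorithm improves on it. For fixed $\epsilon$, $\kappa\ge S^5$ and large $d$, the order is $S^2\log\kappa/\log\log\kappa$. For unsymmetric systems we deduce that GMRES is worst-case optimal up to a constant when $\kappa\ge S^5$ and the residual tolerance is at most $1/\kappa$. We also construct arbitrarily long chains of nested block-diagonal preconditioners that stability and condition number rank in opposite orders.
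\end{abstract}

\section{Introduction}

A forecast of preconditioner quality is useful if it is cheap to compute and says something about the cost of solving $\A\x=\b$. DiPaolo and Gu \cite{DG} established the first property for the stability $\|\I-\M^{-1}\A\|_\f$: a small Gaussian sketch finds a nearly most stable preconditioner in a list of candidates. Their evidence for the second property is experimental. They close by asking for the fundamental limits of stability as a proxy for quality under different iterative methods, and in particular whether it can reverse the ranking by condition number on arbitrarily long lists. Suppose, then, that we have selected a preconditioner of stability $S$. This paper asks how much work remains if we may use any solver at all.

\subsection{Contributions}

We use the access model of \cite{DG}, in which a query $\bs q$ returns $(\M^{-1}\bs q,\A\bs q)$ exactly. Call a pair of real positive definite $d\times d$ matrices $\A,\M$ \emph{admissible} if
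\begin{equation}\label{eq:class}
\|\I-\M^{-1}\A\|_\f\le S\qquad\text{and}\qquad\kappa(\M^{-1}\A)\le\kappa .
\end{equation}
Let $T=T(d,S,\kappa,\epsilon)$ be the least number of adaptive queries with which a randomized algorithm, for every admissible pair and every given $\b$, returns with probability at least $2/3$ a vector $\x$ such that
\begin{equation}\label{eq:goal}
\|\x-\A^{-1}\b\|_{\A}\le\epsilon\,\|\A^{-1}\b\|_{\A}.
\end{equation}
Throughout the paper $S\ge2$, $\kappa\ge64$, $0<\epsilon\le1/2$, and
\[
L=\log\frac1\epsilon,\qquad X=L+S^2\log\Bigl(1+\frac{\sqrt\kappa L}{S^2}\Bigr),\qquad F(x)=\frac{x}{\log(2+x/S^2)} .
\]
The function $F$ is increasing. Our main result determines $T$ uniformly in all four parameters.

\begin{theorem}\label{thm:main}
For all $d\ge1$, $S\ge2$, $\kappa\ge64$ and $0<\epsilon\le1/2$,
\[
T(d,S,\kappa,\epsilon)\asymp\min\{d,F(X)\}.
\]
Preconditioned conjugate gradients attains the upper bound. The lower bound holds even under the promise $\M=\I$.
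\end{theorem}

The theorem and its companions describe the limits of the stability criterion as follows.
\begin{itemize}
\item If $S^2\ge\sqrt\kappa L$, then $F(X)\asymp\sqrt\kappa L$. Beyond this threshold, stability adds nothing to the worst-case guarantee given by the condition number.
\item For fixed $\epsilon$ and $\kappa\ge S^5$ we have $F(X)\asymp S^2\log\kappa/\log\log\kappa$. Stability $S$ leaves room for about $S^2$ tiny eigenvalues, and the cost of handling one of them is \emph{multiplied} by their number. Deflation, block Krylov methods and randomized sketches cannot make these two costs additive. In particular, stability alone gives no dimension-free guarantee for any solver.
\item For unsymmetric systems with $\kappa\ge S^5$ and residual tolerance $\epsilon\le1/\kappa$, the optimal cost is of order $\min\{d,F(L+S^2\log\kappa)\}$, and GMRES attains it (Theorem \ref{thm:gmres}).
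\item The reversal of rankings that \cite{DG} asks about does occur, with arbitrarily large gaps, for the kind of block-diagonal preconditioners used in its experiments (Theorem \ref{thm:reverse}).
\end{itemize}

\subsection{Prior Art}

Stability was studied as a diagnostic for incomplete factorizations by Benzi, Szyld and van Duin \cite{BSD}. Superlinear convergence for Hilbert--Schmidt perturbations of the identity goes back to Winther \cite{Win} for conjugate gradients; see Nevanlinna \cite{Nev} and Moret \cite{Mor} for the unsymmetric case. Axelsson and Lindskog \cite{AL} bounded the delay that small outlying eigenvalues cause in conjugate gradients. Our upper bounds combine these classical ideas. The main new result is the lower bound.

Known lower bounds are mostly stated in terms of $\kappa$. The deterministic bound $\Omega(\sqrt\kappa L)$ is due to Nemirovsky and Yudin \cite{NY}. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} proved $\sqrt\kappa/\operatorname{polylog}\kappa$ for randomized algorithms. Derezi\'nski, Epperly and Meyer \cite{DEM} reached $\Omega(\sqrt\kappa L)$, building on \cite{Chewi}, and Shamir \cite{Sha} gave a simple proof. The closest result to ours is the fine-grained bound of \cite[Thm.~1.4]{DEM}, which extends \cite{DLNR} and charges a constant number of products for each \emph{large} outlying singular value. These results do not give the product of an outlier count and a growing function of $\kappa$. Moreover, the hard matrices of \cite{Chewi,DEM} have eigenvalues of high multiplicity throughout the spectrum, which small stability forbids.

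We use the observation of \cite{BHSW} that adaptive queries to a Wishart matrix leave a Wishart Schur complement. Rectangular versions of it appear in \cite{Wu,Zhang}. Our instance couples two Wishart matrices of very different scales, and the conditional law of neither is Wishart. Lemmas \ref{lem:noise} and \ref{lem:inner} overcome this difficulty.

\subsection{Overview}

Section \ref{sec:bounds} proves Theorem \ref{thm:main} and its unsymmetric counterpart. Section \ref{sec:example} constructs the reversed rankings, and Section \ref{sec:conclusions} lists what remains open.

\subsubsection{Notation}

Boldface letters denote real vectors and matrices, $\A^*$ is the transpose, and $\|\x\|_{\A}^2=\x^*\A\x$. An unmarked norm is Euclidean or spectral, and $\kappa(\cdot)$ is the ratio of extreme singular values. Theorem \ref{thm:main} holds with the same proof for the ratio of extreme eigenvalues. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which we do not optimize.

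For a subspace $U$ with $V=U^\perp$, we write $\PP_V$ for the orthogonal projector onto $V$. The Schur complement of $\HH\succ0$ is $\HH/U=\HH_{VV}-\HH_{VU}\HH_{UU}^{-1}\HH_{UV}$. It is monotone in $\HH$, and $\HH\succeq\tau\PP_V$ if and only if $\HH/U\succeq\tau\I$.

Let $\Y$ be an $a\times b$ standard Gaussian matrix with $a\le b$. The Wishart law $W_a(b,\bs\Sigma)$ of $\HH=\bs\Sigma^{1/2}\Y\Y^*\bs\Sigma^{1/2}$ has density proportional to $\det(\HH)^{(b-a-1)/2}e^{-\tr(\bs\Sigma^{-1}\HH)/2}$. We use four standard facts.
\begin{itemize}
\item[(G1)] All singular values of $\Y$ are within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$ \cite[Thm.~II.13]{DS}.
\item[(G2)] If $a\ge2$ and $b\ge a+2$, then $\E\|\Y^\dagger\|\le e\sqrt b/(b-a)$ \cite[Prop.~10.2]{HMT}.
\item[(G3)] If $\HH\sim W_a(b,\bs\Sigma)$ and $\GG\in\R^{a\times m}$ is fixed of rank $m$, then $(\GG^*\HH^{-1}\GG)^{-1}\sim W_m(b-a+m,(\GG^*\bs\Sigma^{-1}\GG)^{-1})$ \cite[Thm.~3.2.11]{Mui}.
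\item[(G4)] By Chernoff's bound, $\P(\chi_a^2\le a/2)\le e^{-a/16}$ and $\P(\chi^2_a\ge x)\le2^{a/2}e^{-x/4}$.
\end{itemize}

\section{Bounds}\label{sec:bounds}

Section \ref{sub:upper} proves the upper bound. Section \ref{sub:instance} builds the hard instance, in which a tiny $m\times m$ system is hidden beneath noise that the solver can reduce only by making queries. Section \ref{sub:noise} limits how fast the determinant of the noise can fall. Section \ref{sub:many} shows that the solver must nevertheless remove the noise in a constant fraction of the $m$ directions. Section \ref{sub:tight} chooses the parameters.

\subsection{Conjugate Gradients Attains the Bound}\label{sub:upper}

\begin{theorem}\label{thm:upper}
For every admissible pair, preconditioned conjugate gradients started at zero satisfies \eqref{eq:goal} after $\mathcal O(\min\{d,F(X)\})$ iterations.
\end{theorem}
\begin{proof}
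The method terminates within $d$ iterations. The eigenvalues $\lambda_i$ of $\M^{-1}\A$ are positive, have ratios at most $\kappa$, and satisfy $\sum_i(1-\lambda_i)^2\le S^2$ by Schur's inequality. It suffices to find a polynomial $p$ of degree $\mathcal O(F(X))$ with $p(0)=1$ and $|p(\lambda_i)|\le\epsilon$ for all $i$.

If $\sqrt\kappa L\le S^2$, then $F(X)\asymp\sqrt\kappa L$ and a Chebyshev polynomial works. So assume $\sqrt\kappa L>S^2$, which gives $X\ge S^2\log 2$ and $F(X)\gtrsim S^2$. If every $\lambda_i<1/2$, then $d\le4S^2$ and we are done. Otherwise every $\lambda_i\ge\mu:=1/(2\kappa)$. Put
\[
\vartheta=\mu\max\{1,S^4/L^2\}\le\tfrac12,\qquad \rho=\bigl(4+\sqrt{X}/S\bigr)^{-1/2}\le\tfrac12 .
\]
Then $S^2\log(6/\vartheta)\lesssim X$ and $S^2/\rho^2\lesssim F(X)\lesssim X$. We take $p(x)=p_1(x)p_2(x)(1-x)^t$.

If $\vartheta=\mu$, let $p_1=1$. Otherwise let $p_1$ be the Chebyshev polynomial of degree $t_1=\lceil S^2\rceil$ for $[\mu,\vartheta]$, normalized by $p_1(0)=1$. On that interval $|p_1|\le2e^{-2t_1\sqrt{\mu/\vartheta}}\le\epsilon$. The product of its roots is at least $((\sqrt\vartheta+\sqrt\mu)^2/4)^{t_1}$, so $|p_1|\le(6/\vartheta)^{t_1}$ on $[\frac12,\frac32]$.

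Let $p_2(x)=\prod(1-x/\lambda_i)$, taken over those $\lambda_i\ge\vartheta$ with $|1-\lambda_i|>\rho$. There are at most $S^2/\rho^2$ factors, each bounded by $1$ on $[0,\vartheta]$. On $[\frac12,\frac32]$, the at most $4S^2$ factors with $\lambda_i<\frac12$ are bounded by $6/\vartheta$, and the others by $2$.

Thus $|p(\lambda_i)|\le\epsilon$ whenever $|1-\lambda_i|>\rho$. At the remaining eigenvalues,
\[
|p(\lambda_i)|\le(6/\vartheta)^{t_1+4S^2}\,2^{S^2/\rho^2}\rho^t\le e^{\mathcal O(X)}\rho^t .
\]
This is at most $\epsilon$ for some $t\lesssim X/\log(1/\rho)\lesssim F(X)$.
\end{proof}

\subsection{A Small System Hidden Beneath Noise}\label{sub:instance}

Write $T_0\le T$ for the complexity under the promise $\M=\I$. Fix integers $1\le m\le k$ with $m\le S^2/3$, and set
\[
N=1000k,\qquad \nu=400N\lceil N/S^2\rceil,\qquad\beta=\frac{N}{128\nu}.
\]
Then $\beta\le1/51200$ and $\log(1/\beta)\lesssim\log(2+k/S^2)$. Draw $\D\sim W_N(\nu,\I/\nu)$. Independently draw a positive definite $m\times m$ matrix $\CC$ from a density $p$, to be chosen later. Fix $\GG\in\R^{N\times m}$ with $\GG^*\GG=\frac14\I$ and a unit vector $\e\in\R^m$. The instance is
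\[
\A=\begin{pmatrix}\CC+\GG^*\D^{-1}\GG&\GG^*\\ \GG&\D\end{pmatrix},\qquad\b=\begin{pmatrix}\e\\ \bs0\end{pmatrix}.
\]

\begin{lemma}\label{lem:valid}
Suppose that $c\I\preceq\CC\preceq\I$ with $0<c\le\frac12$, and that
\begin{equation}\label{eq:D}
\tfrac12\I\preceq\D\preceq2\I,\qquad\|\I-\D\|_\f^2\le S^2/2 .
\end{equation}
Then $\|\I-\A\|_\f\le S$ and the spectrum of $\A$ lies in $[c/4,8]$.
\end{lemma}
\begin{proof}
The leading block has its spectrum in $[0,\frac32]$, so $\|\I-\A\|_\f^2\le m+m/2+S^2/2\le S^2$. Moreover $\A=\bs J^*\operatorname{diag}(\CC,\D)\bs J$, where $\bs J$ is block unit lower triangular with off-diagonal block $\D^{-1}\GG$. Both $\|\bs J\|$ and $\|\bs J^{-1}\|$ are at most $2$.
\end{proof}

Appending an identity block preserves both conclusions, so the instance is available in every dimension $d\ge1001k$. To prove $T_0\ge k$, it suffices by averaging to show that every deterministic algorithm with $k-1$ queries both receives an admissible instance and fails on it with probability greater than $1/3$.

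Fix such an algorithm, and give it the leading block $\RR_0=\CC+\GG^*\D^{-1}\GG$ for free. Each query can then be answered with one product with $\D$. Make one more product, with the last $N$ coordinates of the output. After orthogonalizing and padding, we may assume that the products are $\D\vv_1,\dots,\D\vv_k$ for adaptively chosen orthonormal vectors $\vv_i$. Let $\mathcal F_j$ be the $\sigma$-field generated by $\RR_0$ and the first $j$ products. With $Q=\operatorname{span}\{\vv_1,\dots,\vv_j\}$, define
\begin{gather*}
\D_j=\D/Q,\qquad \GG_j=\GG_{Q^\perp}-\D_{Q^\perp Q}\D_{QQ}^{-1}\GG_Q,\qquad \RR_j=\RR_0-\GG_Q^*\D_{QQ}^{-1}\GG_Q,\\
\Z_j=\GG_j^*\D_j^{-1}\GG_j,\qquad\Ps_j=\GG_j^*\GG_j .
\end{gather*}
Block elimination gives $\RR_j=\CC+\Z_j$. The matrices $\GG_j$, $\RR_j$ and $\Ps_j$ are $\mathcal F_j$-measurable. We think of $\RR_j$ as an observation of $\CC$ with noise $\Z_j$ of known size $\Ps_j$. Indeed, \eqref{eq:D} implies $\frac12\I\preceq\D_j\preceq2\I$, and hence
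\begin{equation}\label{eq:compare}
\tfrac12\Ps_j\preceq\Z_j\preceq2\Ps_j,\qquad\tfrac18\I\preceq\Z_0\preceq\tfrac12\I .
\end{equation}

The output lies in $\R^m\oplus\operatorname{span}\{\vv_1,\dots,\vv_k\}$. On this space the Galerkin solution has the least energy error, and its squared energy norm is $\e^*\RR_k^{-1}\e$. Therefore
\begin{equation}\label{eq:error}
\|\x-\A^{-1}\b\|_{\A}^2\ge\e^*(\CC^{-1}-\RR_k^{-1})\e,\qquad\|\A^{-1}\b\|_{\A}^2=\e^*\CC^{-1}\e .
\end{equation}

\begin{lemma}\label{lem:posterior}
Given $\mathcal F_j$, the law of $\D_j$ is $W_{N-j}(\nu-j,\I/\nu)$ reweighted by $p(\RR_j-\Z_j)$. If $\Ps_j\succ0$, the conditional density of $\CC$ is proportional to $p(\CC)\,q_j(\RR_j-\CC)$, where
\[
q_j(\Z)=\det(\Z)^{-(\nu-N+2m+1)/2}\exp\bigl(-\tfrac\nu2\tr(\Ps_j\Z^{-1})\bigr)
\]
for $\Z\succ0$, and $q_j=0$ otherwise.
\end{lemma}
\begin{proof}
For $j=0$ the first claim is Bayes' rule. For the inductive step, use an orthonormal basis that begins with $\vv_{j+1}$, in which
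\[
\D_j=\begin{pmatrix}a&\bs w^*\\ \bs w&\D_{j+1}+\bs w\bs w^*/a\end{pmatrix}.
\]
The next product reveals exactly $(a,\bs w)$, and the change of variables to $(a,\bs w,\D_{j+1})$ has Jacobian one. The Wishart density $\det(\D_j)^{(\nu-N-1)/2}e^{-\nu\tr(\D_j)/2}$ equals a function of $(a,\bs w)$ times the same expression in $\D_{j+1}$. The weight keeps its form because $\RR_j-\Z_j=\RR_{j+1}-\Z_{j+1}$. This proves the first claim. By (G3), the density of $\Z_j$ before reweighting is proportional to $q_j$, which gives the second.
\end{proof}

\subsection{A Query Removes Little Noise}\label{sub:noise}

The algorithm knows $\RR_0$, so it may know $\Z_j$ very accurately. The next lemma limits how fast it can reduce $\Z_j$ despite this knowledge.

\begin{lemma}\label{lem:noise}
Let $\mathcal E$ be the event that \eqref{eq:D} holds and that, for all $j<k$,
\[
\beta\Z_j\preceq\Z_{j+1}\preceq\Z_j\qquad\text{and}\qquad\det\Z_{j+1}\ge\beta\det\Z_j .
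\]
Then $\P(\mathcal E)\ge0.98$, whatever the density $p$.
\end{lemma}
\begin{proof}
We have $\E\|\I-\D\|_\f^2=N(N+1)/\nu\le S^2/200$. By Markov's inequality and (G1) with $t=\sqrt\nu/5$, condition \eqref{eq:D} fails with probability at most $0.01+2e^{-\nu/50}$.

Condition on $\mathcal F_j$, suppose that $\GG_j$ has rank $m$, and put $\vv=\vv_{j+1}$ and $\bs g=\GG_j^*\vv$. Then $\Z_{j+1}=\Z_j-\bs g\bs g^*/(\vv^*\D_j\vv)$. Hence $(1-\alpha)\Z_j\preceq\Z_{j+1}\preceq\Z_j$ and $\det\Z_{j+1}=(1-\alpha)\det\Z_j$, where
\[
\alpha=\frac{\vv^*\GG_j\Z_j^{-1}\GG_j^*\vv}{\vv^*\D_j\vv}.
\]
Choose orthonormal coordinates whose first $m$ vectors span the range of $\GG_j$, and split $\vv=(\vv',\vv'')$ accordingly. Before reweighting, $\D_j=\Y\Y^*/\nu$ for a standard Gaussian $\Y$ with corresponding row blocks $\Y_1,\Y_2$. Let $\PP$ project onto the row space of $\Y_2$, which has dimension $N-j-m\ge N/2$. The leading block of $\D_j^{-1}$ is the inverse of $\bs\Sigma=\Y_1(\I-\PP)\Y_1^*/\nu$, so
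\[
\GG_j\Z_j^{-1}\GG_j^*=\operatorname{diag}(\bs\Sigma,\bs0),\qquad(1-\alpha)\,\vv^*\D_j\vv=\|\PP\Y^*\vv\|^2/\nu .
\]
If $\|\vv'\|<\frac14$, then \eqref{eq:D} gives $\bs\Sigma\preceq2\I$ and $\alpha\le\frac14$.

Now let $\|\vv'\|\ge\frac14$. The weight in Lemma \ref{lem:posterior} depends on $\Y$ only through $\bs\Sigma$. So even after reweighting, given $\Y_2$ and $\Y_1(\I-\PP)$, the vector $\PP\Y^*\vv$ is Gaussian with mean $\Y_2^*\vv''$ and covariance $\|\vv'\|^2\PP$. A noncentral $\chi^2$ variable stochastically dominates the central one. By (G4), therefore, $\|\PP\Y^*\vv\|^2\ge N/64$ except with probability $e^{-N/32}$. Together with \eqref{eq:D}, this gives $1-\alpha\ge\beta$.

In both cases $\Z_{j+1}\succ0$, so $\GG_{j+1}$ again has rank $m$. A union bound over $j<k$ finishes the proof.
\end{proof}

This already determines the cost of a single small eigenvalue.

\begin{corollary}\label{cor:one}
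If $d\ge1001k$ and $\beta^k>1024\epsilon^2/\kappa$, then $T_0\ge k$.
\end{corollary}
\begin{proof}
Take $m=1$ and let the scalar $C$ be uniform on $[32/\kappa,64/\kappa]$. On $\mathcal E$ the instance is admissible by Lemma \ref{lem:valid}, and $Z_k\ge\beta^k/8>2\epsilon^2C$. By \eqref{eq:error}, the squared relative error is at least $Z_k/(C+Z_k)>\epsilon^2$.
\end{proof}

\subsection{Small Eigenvalues Must Be Paid for Separately}\label{sub:many}

We now let $\CC$ be a Wishart matrix with norm of order $\theta$. We will treat a direction as solved as soon as its noise falls below a threshold far above $\theta$. The algorithm still has weak information about all the other directions, and this need not be negligible in total variation when $m$ is large. We therefore need an estimate that survives a Lipschitz change in the logarithm of the Wishart density.

For a subspace $U\subseteq\R^m$ with $V=U^\perp$, the squared Galerkin error on $U$ for the system $\CC\bs y=\e$ is
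\begin{equation}\label{eq:t}
t(U)=\e^*\CC^{-1}\e-\e_U^*\CC_{UU}^{-1}\e_U=\ff^*\HH^{-1}\ff,
\end{equation}
where $\HH=\CC/U$ and $\ff=\e_V-\CC_{VU}\CC_{UU}^{-1}\e_U$.

\begin{lemma}\label{lem:inner}
Let $2\le s\le m/512$ be an integer, $\theta>0$, and $\omega=m/(2\theta)$. Suppose $\CC\succ0$ has density proportional to $\det(\CC)^{(s-1)/2}e^{-\omega\tr\CC}h(\CC)$. Fix $U$ with $\dim V\ge m/2$, and a unit vector $\uu\in V$. Let $\mathcal G$ be a measurable set of matrices of norm at most $9\theta$. Assume that for every $\CC\in\mathcal G$, the map $\De\mapsto\log h(\CC+\De)$ is finite and $(\omega/100)$-Lipschitz in the trace norm on the symmetric matrices $\De=\PP_V\De\PP_V$ with $\|\De\|\le10\theta$.

Write $t(U+\R\uu)=(1-\rho)\,t(U)$, with $\rho=0$ if $t(U)=0$. Then there is an event $\mathcal B$ of probability at most $2e^{-m/512}$ such that
\[
\rho\le\tfrac12\ \text{ on }\mathcal G\setminus\mathcal B,\qquad\E\bigl[\rho\,\mathbf 1_{\mathcal G\setminus\mathcal B}\bigr]\le\frac{32(s+1)}m .
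\]
\end{lemma}
\begin{proof}
Condition on $\CC_{UU}$ and $\CC_{VU}$. This fixes $\ff$, which we may assume nonzero, and $\HH$ has density proportional to $\det(\HH)^{(s-1)/2}e^{-\omega\tr\HH}h$. One step of elimination gives $t(U)-t(U+\R\uu)=(\uu^*\ff)^2/(\uu^*\HH\uu)$. Thus
\[
\rho\le c/a^2,\qquad\text{where}\quad c=\|\ff\|^2/(\ff^*\HH^{-1}\ff),\quad a=(\uu^*\HH\uu)^{1/2}.
\]
We bound $c$ and $a$ by two separate conditionings.

For $c$, take an orthonormal basis of $V$ that begins with $\ff/\|\ff\|$, and condition on all entries of $\HH$ except $H_{11}$. Then $c=H_{11}-\HH_{12}\HH_{22}^{-1}\HH_{21}$ has density proportional to $c^{(s-1)/2}e^{-\omega c}h$ on $(0,\infty)$. Any value of $c$ for which $\CC\in\mathcal G$ lies in $(0,9\theta]$. If such a value exists, $\log h$ is $(\omega/100)$-Lipschitz in $c$ on that whole interval. There the density is that of $\chi^2_{s+1}/\omega$ times a nonincreasing function. So, given $c\le9\theta$, the variable $c$ is stochastically dominated by $\chi^2_{s+1}/\omega$, and
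\begin{equation}\label{eq:c}
\P(c>x,\ \CC\in\mathcal G)\le\P(\chi^2_{s+1}>\omega x)\qquad\text{for all }x>0 .
\end{equation}

For $a$, take an orthonormal basis of $V$ that begins with $\uu$. Write $\HH=\z\z^*+\operatorname{diag}(0,\HH')$ with $\z=(a,\bs y)$, and condition on $\bs y$ and $\HH'$. The Jacobian is $2a^{\dim V}$ and $\det\HH=a^2\det\HH'$, so $a$ has density
\[
\phi(a)\propto a^{\dim V+s-1}e^{-\omega a^2}h .
\]
Suppose some value of $a$ gives $\CC\in\mathcal G$. The corresponding vector $\z_0$ has $\|\z_0\|^2\le9\theta$. For $0<a\le\sqrt\theta/2$ we then have $\|\z\|^2\le10\theta$, and hence $\|\z\z^*-\z_0\z_0^*\|\le10\theta$. The derivative of $\z\z^*$ in $a$ has trace norm at most $2\|\z\|\le8\sqrt\theta$. Almost everywhere on this range, therefore,
\[
(\log\phi)'(a)\ge\frac m{2a}-\frac{ma}\theta-\frac{8\sqrt\theta\,\omega}{100}\ge\frac m{2a}-\frac m{4a}-\frac m{50a}\ge\frac m{8a}.
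\]
It follows that $\phi(2a)\ge2^{m/8}\phi(a)$ for $a\le\sqrt\theta/4$. Integrating gives $\P(a^2<\theta/16,\ \CC\in\mathcal G)\le2^{-m/8}$.

Let $\mathcal B$ be the part of $\mathcal G$ on which $a^2<\theta/16$ or $c>\theta/32$. By \eqref{eq:c} and (G4), its probability is at most $2^{-m/8}+2^{(s+1)/2}e^{-m/256}\le2e^{-m/512}$. On $\mathcal G\setminus\mathcal B$ we have $\rho\le16c/\theta\le\frac12$. Finally, \eqref{eq:c} gives $\E[c\,\mathbf 1_{\mathcal G}]\le(s+1)/\omega$, which bounds the expectation.
\end{proof}

\begin{theorem}\label{thm:many}
Let $K=10^8$. Let $s\ge2$, $m$ and $k$ be integers with $Ks\le m\le\min\{k,S^2/3\}$ and $Ks\le L$. If $d\ge1001k$ and
\[
\kappa\ge K(m/s)^2\beta^{-8k/m},
\]
then $T_0\ge k$.
\end{theorem}
\begin{proof}
Put $y=k/m\ge1$ and
\[
\theta=\beta^{8y},\qquad\tau=\beta^{4y}/4,\qquad\tau'=\beta\tau/4,\qquad\omega=m/(2\theta).
\]
Since $\theta/\tau'=16\beta^{4y-1}$ and $\nu\le8k/\beta$, we have
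\begin{equation}\label{eq:scales}
40\theta\le\tau',\qquad\frac{8\nu}{\tau'\omega}\le2048\,y\beta^{4y-2}\le2048\beta^2\le\frac1{100}.
\end{equation}
Draw $\CC\sim W_m(m+s,\theta\I/m)$, so that $p(\CC)\propto\det(\CC)^{(s-1)/2}e^{-\omega\tr\CC}$. By (G1), (G2) and Markov's inequality, with probability at least $0.98$,
\[
10^{-6}\,\theta\,(s/m)^2\,\I\preceq\CC\preceq9\theta\I .
\]
Let $\mathcal E'$ be the intersection of this event with $\mathcal E$. Then $\P(\mathcal E')\ge0.96$, and on $\mathcal E'$ the instance is admissible by Lemma \ref{lem:valid}.

\emph{The solved subspace.} For the analysis we grow a subspace $U\subseteq\R^m$, initially zero, and write $V=U^\perp$. After product $j$, as long as $\Ps_j\not\succeq\tau\PP_V$, we adjoin to $U$ a unit vector $\uu\in V$ with $\uu^*(\Ps_j/U)\uu<\tau$, chosen by a fixed measurable rule. These choices are $\mathcal F_j$-measurable. We stop if some $\Ps_j$ is singular, which does not happen on $\mathcal E$.

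Initially $\Ps_0=\frac14\I\succeq\tau\I$. On $\mathcal E$, inequality \eqref{eq:compare} gives $\Ps_j\succeq\frac\beta4\Ps_{j-1}$. So on $\mathcal E$, just before any addition made at time $j$,
\begin{equation}\label{eq:floor}
\Ps_j\succeq\tau'\PP_V .
\end{equation}

\emph{Fewer than half of the directions are solved.} Work on $\mathcal E$. An addition multiplies $\det(\Z_j)_{UU}$ by $\uu^*(\Z_j/U)\uu\le2\tau$, and passing from $j$ to $j+1$ cannot increase this determinant. Let $r$ be the final dimension of $U$. Lemma \ref{lem:noise}, inequality \eqref{eq:compare} and Fischer's inequality give
\[
\beta^k8^{-m}\le\det\Z_k\le\det(\Z_k)_{UU}\,\det(\Z_k)_{VV}\le(2\tau)^r2^{-(m-r)} .
\]
Thus $\beta^{4kr/m}=(4\tau)^r\ge\beta^k4^{-m}>\beta^{2k}$, and so $r<m/2$.

\emph{Each solved direction helps little.} Fix $i\le m/2$ and $j\le k$. Condition on $\mathcal F_j$, on the $\mathcal F_j$-measurable event that the $i$th addition occurs at time $j$ and satisfies \eqref{eq:floor}. Then $U$ and $\uu$ are fixed. By Lemma \ref{lem:posterior}, $\CC$ has the density in Lemma \ref{lem:inner} with $h(\CC)=q_j(\RR_j-\CC)$. Let
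\[
\mathcal G=\{\CC\succ0:\ \|\CC\|\le9\theta,\ \RR_j-\CC\succeq\Ps_j/2\},
\]
which contains the actual $\CC$ on $\mathcal E'$. To check the Lipschitz hypothesis, take $\CC\in\mathcal G$ and $\De$ as in that lemma, and put $\Z=\RR_j-\CC-\De$. By \eqref{eq:scales} and \eqref{eq:floor} we have $\De\preceq\Ps_j/4$, so $\Z\succeq\Ps_j/4\succeq\tau'\PP_V/4$. The gradient
\[
\nabla\log q_j(\Z)=\frac\nu2\Z^{-1}\Ps_j\Z^{-1}-\frac{\nu-N+2m+1}2\Z^{-1}
\]
therefore lies between $-2\nu\Z^{-1}$ and $2\nu\Z^{-1}$, and $\|\PP_V\Z^{-1}\PP_V\|\le4/\tau'$. The compression of the gradient to $V$ thus has norm at most $8\nu/\tau'\le\omega/100$, as required.

Let $\rho_i$ be the relative decrease of $t(U)$ at the $i$th addition. For fixed $i$, the events conditioned on above are disjoint as $j$ varies. Sum the conclusions of Lemma \ref{lem:inner} over $j$ and over $i\le m/2$, and apply Markov's inequality. On $\mathcal E'$, outside an event of probability $me^{-m/512}+0.01\le0.02$, every $\rho_i\le\frac12$ and $\sum_i\rho_i\le1600(s+1)$. The final subspace then satisfies
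\[
t(U)\ge e^{-3200(s+1)}\,\e^*\CC^{-1}\e .
\]

\emph{The unsolved directions do not help.} On $\mathcal E'$, the final subspace has $\Z_k\succeq\frac\tau2\PP_V\succeq9\theta\PP_V$. Also $\HH\preceq9\theta\I$ in the notation of \eqref{eq:t}. Hence
\[
\e^*\RR_k^{-1}\e\le\e^*(\CC+9\theta\PP_V)^{-1}\e=\e_U^*\CC_{UU}^{-1}\e_U+\ff^*(\HH+9\theta\I)^{-1}\ff\le\e^*\CC^{-1}\e-\tfrac12t(U).
\]
By \eqref{eq:error}, with probability at least $0.94$ the instance is admissible and the squared relative error is at least $\frac12e^{-3200(s+1)}$. This exceeds $\epsilon^2$ because $L\ge Ks$.
\end{proof}

\subsection{The Bound in Theorem \ref{thm:upper} is Tight}\label{sub:tight}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Theorem \ref{thm:upper}, since an iteration costs two queries. For the lower bound, note first that $T_0\ge1$. Indeed, when $\b$ is the first standard basis vector, no output satisfies \eqref{eq:goal} for both $\A=\operatorname{diag}(\frac12,1,\dots,1)$ and $\A=\operatorname{diag}(2,1,\dots,1)$.

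We may assume $L\ge2K$. To see this, apply a solver with $\epsilon\le\frac12$ to the current residual. Spend one more query on the correction, and accept it only if it lowers $\x^*\A\x-2\b^*\x$. Such a round never increases the energy error, and halves it with conditional probability at least $2/3$. A constant number of rounds therefore reaches error $e^{-2K}$ with probability $2/3$, using $\mathcal O(T_0)$ queries. Since $F(X)$ increases with $L$, the case $L=2K$ implies the bound for smaller $L$.

Put $k=T_0+1\le2T_0$. If $d<1001k$ we are done, so assume otherwise. Let $\Lambda=k\log(1/\beta)\ge k$. As $T_0<k$, Corollary \ref{cor:one} gives
\begin{equation}\label{eq:first}
\Lambda\ge2L+\log\kappa-\log1024\ge L+\log\kappa .
\end{equation}
Let $m=\min\{k,\lfloor S^2/3\rfloor\}$. We claim that
\begin{equation}\label{eq:second}
m\log(1+\sqrt\kappa L/m)\lesssim\Lambda .
\end{equation}
For $m<2K$ this follows from \eqref{eq:first}. Otherwise take $s=\lfloor\min\{m,L\}/K\rfloor\ge2$. The hypothesis on $\kappa$ in Theorem \ref{thm:many} must fail, so
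\[
\sqrt\kappa\min\{1,L/m\}\le2K\sqrt\kappa\,s/m\le2K^{3/2}e^{4\Lambda/m}.
\]
Now $1+\sqrt\kappa L/m\le(1+\sqrt\kappa\min\{1,L/m\})(1+L/m)$. The left side of \eqref{eq:second} is therefore at most $m\log(1+2K^{3/2})+4\Lambda+L\lesssim\Lambda$, which proves the claim.

If $m=\lfloor S^2/3\rfloor$, then $m\le S^2\le6m$, and \eqref{eq:first} and \eqref{eq:second} give $X\lesssim\Lambda$. Otherwise $m=k\le S^2$, so $\Lambda\lesssim m$. Then \eqref{eq:second} forces $\sqrt\kappa L\lesssim m$, and again $X\le2\sqrt\kappa L\lesssim\Lambda$. In both cases $X\lesssim k\log(2+k/S^2)$. If $k\le X$, this gives $k\gtrsim F(X)$. If $k>X$, the same conclusion is immediate.
\end{proof}

\subsubsection{An Extension to Unsymmetric Systems}

The selection method of \cite{DG} applies to arbitrary matrices. In the following range, giving up symmetry costs only a constant factor.

\begin{theorem}\label{thm:gmres}
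Let $S\ge2$, $\kappa\ge64$ and $\epsilon\le1/2$. For all invertible $\A,\M\in\R^{d\times d}$ satisfying \eqref{eq:class}, left-preconditioned full GMRES started at zero reaches $\|\M^{-1}(\b-\A\x)\|\le\epsilon\|\M^{-1}\b\|$ in
\[
\mathcal O\bigl(\min\{d,F(L+S^2\log\kappa)\}\bigr)
\]
iterations. If also $\kappa\ge S^5$ and $\epsilon\le1/\kappa$, every randomized algorithm that meets this criterion on all such inputs with probability $2/3$ needs this order of queries, even with access to transposes.
\end{theorem}
\begin{proof}
The upper bound is a determinant argument in the manner of \cite{Mor}. Let $\B=\M^{-1}\A$. If $\|\B\|<\frac12$, then $d\le4S^2$ and termination within $d$ steps suffices. Otherwise $\sigma_{\min}(\B)\ge1/(2\kappa)$. Let $\bs V$ hold the first $k$ Arnoldi vectors, the first being $\vv_1$, and let $h_{j+1,j}$ be the subdiagonal Arnoldi coefficients. Computing the volume spanned by $\vv_1$ and the columns of $\B\bs V$ in two ways shows that the relative residual is
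\[
\prod_{j\le k}h_{j+1,j}\Big/\prod_{j\le k}\sigma_j(\B\bs V).
\]
Since $\sum_jh_{j+1,j}^2\le S^2$, the numerator is at most $(S^2/k)^{k/2}$. By Mirsky's inequality, $\sum_j(1-\sigma_j(\B\bs V))^2\le\|\bs V-\B\bs V\|_\f^2\le S^2$. So at most $4S^2$ of these singular values are below $\frac12$, and the denominator is at least $2^{-k}\kappa^{-4S^2}$. The relative residual is thus at most $\kappa^{4S^2}(4S^2/k)^{k/2}$. This is below $\epsilon$ once $k$ exceeds a constant multiple of $F(L+S^2\log\kappa)$.

For the lower bound, restrict to $\M=\I$ and positive definite $\A$, where transposes give nothing new. Relative residual $\epsilon$ implies relative energy error $\sqrt\kappa\,\epsilon\le\sqrt\epsilon$. Apply Theorem \ref{thm:main} with accuracy $\sqrt\epsilon$, and use $\sqrt\kappa/S^2\ge\kappa^{1/10}$.
\end{proof}

\section{An Example with Block-Diagonal Preconditioners}\label{sec:example}

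We turn to the question about rankings. Rescaling a preconditioner changes its stability but not its condition number, so reversals among unrestricted candidates are easy to produce. The following elementary example has no such freedom. As in the sparse experiments of \cite{DG}, each candidate is a \emph{pinching} of $\A$: it keeps the consecutive diagonal blocks of a given size and discards all other entries.

\begin{theorem}\label{thm:reverse}
For every $n\ge1$ and $R>1$ there is a positive definite $\A$, with unit diagonal and at most three nonzero entries per row, whose pinchings $\M_j$ of block size $2^j$ satisfy
\[
\|\I-\M_j^{-1}\A\|_\f\ge R\,\|\I-\M_{j-1}^{-1}\A\|_\f,\qquad\kappa(\M_j^{-1}\A)\le\kappa(\M_{j-1}^{-1}\A)/R
\]
for $1\le j\le n$. The same holds with $\kappa$ replaced by the ratio of extreme eigenvalues. Conjugate gradients preconditioned by $\M_n$ terminates within three iterations.
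\end{theorem}
\begin{proof}
For $0<\eta_i,\delta_i\le\frac12$, consider the positive definite matrices
\[
\bs E_i=\begin{pmatrix}1&1-\eta_i\\1-\eta_i&1\end{pmatrix},\qquad
\bs F_i=\begin{pmatrix}1&1-4\delta_i^2&\delta_i\\1-4\delta_i^2&1&-\delta_i\\ \delta_i&-\delta_i&1\end{pmatrix}.
\]
Split $d=3n2^n$ indices into consecutive blocks of length $2^n$, and assign three blocks to each $i\le n$. Place $\bs E_i$ at offsets $0$ and $2^{i-1}$ of the first. Place the first two indices of $\bs F_i$ at the same offsets of the second, and its last index in the third. Let $\A$ agree with $\I$ elsewhere.

Then $\M_j^{-1}\A$ is a direct sum. For $i>j$ its summands are $\bs E_i$ and $\bs F_i$, which together contribute at most $5$ to the squared stability. For $i\le j$ they are the identity and
\[
\begin{pmatrix}1&0&1/(4\delta_i)\\0&1&-1/(4\delta_i)\\ \delta_i&-\delta_i&1\end{pmatrix},
\]
whose eigenvalues are $1$ and $1\pm1/\sqrt2$. This proves the last claim. It also shows that, whatever the $\eta_i$,
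\[
0\le\|\I-\M_j^{-1}\A\|_\f^2-\sum_{i\le j}\frac1{8\delta_i^2}\le5n .
\]
Choosing $\delta_1,\dots,\delta_n$ small enough, in this order, gives the inequalities for stability. Next, $\M_j^{-1}\A$ does not depend on $\eta_1,\dots,\eta_j$, whereas $\M_{j-1}^{-1}\A$ has the eigenvalues $\eta_j$ and $2-\eta_j$. Choose $\eta_n,\dots,\eta_1$ in this order so that $1/\eta_j\ge R\,\kappa(\M_j^{-1}\A)$. The eigenvalue ratio never exceeds the singular value ratio, so both versions of the second inequality follow.
\end{proof}

For $R\ge2$, only $\M_0=\I$ has stability within a factor $3/2$ of the minimum. Any selection method with that guarantee, including the one in \cite{DG}, then advises using no preconditioner, which is the worst conditioned choice on the list.

\section{Conclusions}\label{sec:conclusions}

For positive definite systems with $S\ge2$, $\kappa\ge64$ and $\epsilon\le1/2$, Theorem \ref{thm:main} converts a bound on stability into the best possible worst-case bound on solver cost, up to constants. Squared stability limits how many eigenvalues lie near zero, but not how near they lie, and no solver can avoid paying for the difference.

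Three questions remain. Our constants are very large, and the sharp ones are unknown to us. The unsymmetric problem is settled here only for $\kappa\ge S^5$ and $\epsilon\le1/\kappa$; outside this range, access to transposes should matter, as it does in \cite{DEM}. Finally, our upper bounds assume exact arithmetic, and it would be useful to know whether a short-recurrence method can attain them in finite precision.

\begin{thebibliography}{99}
\bibitem{AL} O.~Axelsson and G.~Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math., 48 (1986).
\bibitem{BSD} M.~Benzi, D.~B. Szyld, and A.~van Duin, \emph{Orderings for incomplete factorization preconditioning of nonsymmetric problems}, SIAM J. Sci. Comput., 20 (1999).
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, COLT, 2020.
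\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan, \emph{Query lower bounds for log-concave sampling}, J. ACM, 71 (2024).
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{DLNR} M.~Derezi\'nski, D.~LeJeune, D.~Needell, and E.~Rebrova, \emph{Fine-grained analysis and faster algorithms for iteratively solving linear systems}, arXiv:2405.05818, 2024.
\bibitem{DG} C.~DiPaolo and W.~Gu, \emph{A randomized algorithm for preconditioner selection}, arXiv:1908.00633, 2019.
\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011).
\bibitem{Mor} I.~Moret, \emph{A note on the superlinear convergence of GMRES}, SIAM J. Numer. Anal., 34 (1997).
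\bibitem{Mui} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nev} O.~Nevanlinna, \emph{Convergence of Iterations for Linear Equations}, Birkh\"auser, 1993.
\bibitem{Sha} O.~Shamir, \emph{A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874, 2026.
\bibitem{Win} R.~Winther, \emph{Some superlinear convergence results for the conjugate gradient method}, SIAM J. Numer. Anal., 17 (1980).
\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin, \emph{Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension}, arXiv:2610.22208, 2026.
\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin, \emph{Matrix-vector complexity of low-rank approximation}, arXiv:2609.35840, 2026.
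\end{thebibliography}
\end{document}
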